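# ON THE LIMITS OF STEEPEST DESCENT FOR THE METRIC TRAVELING SALESMAN PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a neighborhood structure for the symmetric traveling salesman problem that does not depend on the distances, and in which a best neighbor can be found in polynomial time. We prove that, unless $NP\subseteq P/\mathrm{poly}$, the worst-case ratio of its local optima is at least $3/2$, even under the triangle inequality. Polynomial-time algorithms with a smaller ratio exist, so on the same assumption this kind of local search is strictly weaker than general polynomial-time computation. With no complexity assumption, any fixed ratio below $3/2$ requires neighborhoods of $n^{\Omega(n)}$ tours, for infinitely many numbers $n$ of cities.

**Key words.** traveling salesman problem, local search, triangle inequality, exponential neighborhoods, approximation

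**1. Introduction.** In the symmetric traveling salesman problem (TSP) one seeks a shortest tour through $n$ cities. An instance is *metric* if its distances obey the triangle inequality. A local search method assigns to each tour a set of neighbors, before any distances are known, and moves to shorter neighbors for as long as it can. In *steepest descent* each move is to a shortest neighbor. We ask how good the final tour must be if one iteration is to take polynomial time. The number of iterations is not restricted.

Papadimitriou and Steiglitz [15] answered this question for arbitrary distances: unless $P=NP$, there is no constant guarantee. They closed by observing that their theorem leaves out metric instances, on which the ratio $3/2$ is attained by the algorithm of Christofides [5], found also by Serdyukov [16]. Their method shows that it is hard to improve a very bad tour by any means, and it therefore cannot distinguish local search from other algorithms. For metric instances the known hardness of approximation is only about one percent; see [4].

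Much is known about particular neighborhoods. Exchanging a fixed number of edges gives no constant ratio on metric instances [3], [18]. For distances 1 and 2, the ratio tends to $11/10$ as the number of exchanged edges grows [18], [19]. But a neighborhood need not be small to be searched quickly. This point, made in [15] in response to the size bound of [17], has led to many exponentially large neighborhoods in which a best tour is found by matching or dynamic programming [2], [7]. Some contain $\lfloor n/2\rfloor!$ tours. Lower bounds for edge exchanges say nothing about them.

We give a bound that covers every neighborhood structure in which a best neighbor can be found in polynomial time. Unless $NP\subseteq P/\mathrm{poly}$, none of them guarantees a ratio below Christofides' $3/2$ on metric instances (Theorem 3). The inclusion $NP\subseteq P/\mathrm{poly}$ would collapse the polynomial hierarchy [12]. Karlin, Klein and Oveis Gharan [10], [11] have achieved a ratio below $3/2$ in polynomial time, so the obstacle lies in the method and not in the problem.

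The proof has two parts. In §2 we construct random metric instances in which a fixed tour is nearly $3/2$ times too long, and in which every improvement depends on linearly many of the random choices. A neighborhood that copes with these instances must contain a dense family of rearrangements of some fixed paths. In §3 we show that satisfiability can be encoded in any such family. The instances that force the neighborhood to be rich are thus different from those on which it is hard to search.

The plan of showing that a good range of solutions is large, and that a large range is hard, comes from the work of Papadimitriou, Schapira and Singer on truthful mechanisms [14]. Gadgets arranged along a locally sparse 4-regular graph appear in Zhong's bound of $11/10$ [18]. Deineko and Woeginger [7] asked how large a searchable neighborhood can be. Gutin and Yeo [8] excluded size $\Omega((n-j)!)$, for fixed $j$ and asymmetric distances, under the assumption used here. Our Theorem 2 is a tool of that kind, for families of exponentially small density.

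**2. Neighborhoods with a guarantee below 3/2.** Distances are symmetric nonnegative integers, and $c(f)$ is the length of the tour $f$ in the instance $c$. As in [15], $f$ is *$\varepsilon$-approximate* if $c(f)$ is at most $1+\varepsilon$ times the optimum. We write $[k]=\{1,\dots,k\}$.

DEFINITION. A *neighborhood structure* $N$ assigns to each tour $f$, on any number of cities, a set $N(f)$ of tours on the same cities. This set does not depend on the distances. The tour $f$ is a *local optimum* for $c$ if no member of $N(f)$ is shorter. We call $N$ *$\varepsilon$-approximate* if every local optimum of every metric instance is $\varepsilon$-approximate. We call $N$ *searchable* if a polynomial-time algorithm, given $f$ and a metric instance, returns a shortest tour in $N(f)\cup\{f\}$.

Suppose that the cities are partitioned into directed paths $P_1,\dots,P_k$. A cyclic order of $[k]$ then defines a tour: join the last city of each path to the first city of the next.

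DEFINITION. A set of tours *contains a $(k,b)$-family* if there is such a partition, with at least two cities on each path, for which at least $(k/b)^k$ cyclic orders define tours in the set.

THEOREM 1. *For each $0\le\varepsilon<1/2$ there are an integer $q$ and constants $b>1$, $\gamma>0$ such that the following holds for all sufficiently large multiples $n$ of $2q$. Let $f$ be a tour on $n$ cities. Let $\mathcal T$ be a set of tours that includes a tour shorter than $f$ in every metric instance in which $f$ is not $\varepsilon$-approximate. Then $\mathcal T$ contains a $(k,b)$-family with $k\ge\gamma n$.*

We first describe the instances. Fix an integer $q\ge3$ with $3/(2q)<1/2-\varepsilon$, and put

$$h=2q-3,\qquad B=2q-5,\qquad \eta=\frac1{8B},\qquad \delta=(20e)^{-1/\eta}.$$

Let $n=2qm$ with $m\ge3$. Name the cities $(i,j)$, where $i\in\mathbb Z_m$ and $0\le j<2q$, so that $f$ visits them in lexicographic order. For a permutation $\pi$ of $\mathbb Z_m$, let $G_\pi$ be the multigraph with the following edges.

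1. *Rings.* For each $i$, the cities $(i,0),\dots,(i,2q-1)$ form a cycle with edges of length 1. Its *foot* is $(i,0)$ and its *top* is $(i,q)$. The two paths between foot and top are its *arms*.
2. *Spine edges.* The feet of rings $i$ and $i+1$ are joined by an edge of length $2h$.
3. *Links.* Link $i$ joins the tops of rings $i$ and $\pi(i)$, and has length $2q$. It may be a loop.

Let $c_\pi$ be the shortest-path metric of $G_\pi$. The distance from $(i,2q-1)$ to $(i+1,0)$ is $1+2h$. Indeed, a path that uses a spine edge is at least this long, and any other path has length at least $4q-1$. Hence

$$c_\pi(f)=(2q+2h)m=(6q-6)m. \tag{1}$$

Contracting the rings gives a 4-regular multigraph $H_\pi$ on $\mathbb Z_m$. Call $\pi$ *sparse* if every set $U$ of at most $\delta m$ nodes spans at most $(1+\eta)|U|$ edges of $H_\pi$. Two lemmas prepare the proof of the theorem.

LEMMA 1. *For large $m$, at least half of the permutations $\pi$ are sparse and such that $f$ is not $\varepsilon$-approximate for $c_\pi$.*

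*Proof.* Choose $\pi$ uniformly at random. Consider a set $U$ of $u\le\delta m$ nodes forming $j$ maximal intervals of the spine. There are at most $\binom mj2^u$ such sets, and each spans $u-j$ spine edges. If $U$ violates sparsity, then $\pi$ maps more than $j+\eta u$ elements of $U$ into $U$. This has probability at most $2^u(u/m)^{j+\eta u}$. So $\pi$ fails to be sparse with probability at most

$$\sum_{u\ge1}\sum_{j\ge1}\frac{u^j}{j!}\,4^u\delta^{\eta u}\le\sum_{u\ge1}(4e\delta^\eta)^u=\frac14 .$$

The expected number of cycles of $\pi$ is at most $1+\ln m$. With probability at least $3/4$ there are therefore at most $4(1+\ln m)$ cycles. The rings and links form a graph of length $4qm$, with even degrees and one component for each cycle of $\pi$. Connect the components by doubled spine edges, and shortcut an Euler walk. The resulting tour has length at most $4qm+32q(1+\ln m)$. The ratio of (1) to this number tends to $3/2-3/(2q)>1+\varepsilon$. □

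LEMMA 2. *Let $\pi$ be sparse, and consider a closed walk in $G_\pi$ that visits every city and is shorter than $c_\pi(f)$. From the graph of the edges it uses, delete the links that it traverses exactly once. At least $\delta m/(4q)$ components remain.*

*Proof.* Let $\tau_i$ count the traversals of spine edges at the foot of ring $i$. Let $\omega_i$ count the traversals of links at its top, loops being counted twice. Let $\lambda_i$ be the length walked inside the ring, and put

$$x_i=\lambda_i+h\tau_i+q\omega_i-(2q+2h).$$

By (1) and the hypothesis, $\sum_i x_i<0$.

The multiplicities of the edges on one arm all have the same parity. At most one of them is zero, since otherwise some cities would be cut off. An odd arm thus contributes at least $q$ to $\lambda_i$, and an even arm at least $2q-2\ge q$. Both $\tau_i$ and $\omega_i$ are odd if exactly one arm is odd, and both are even otherwise. They are not both zero. Consequently

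$$
\begin{aligned}
x_i&\ge 2q-2h=1-B &&\text{if }\tau_i=0,\\
x_i&\ge (q-2)+q-h=1 &&\text{if }\tau_i=1,\\
x_i&\ge(\tau_i-2)h+q\omega_i &&\text{if }\tau_i\ge2 .
\end{aligned}\tag{2}
$$

Let $F$ consist of the links that are used and the spine edges whose multiplicity is not 1. Let $d_i$ be the degree of node $i$ in $F$, and let $U=\{i:d_i>0\}$. Outside $U$ we have $x_i\ge0$. Put $\chi_i=1$ if $\omega_i>0$, and $\chi_i=0$ otherwise. We claim that

$$x_i\ge\chi_i-B(d_i-2)\qquad(i\in U). \tag{3}$$

There are three cases.

1. If $d_i\ge3$, the claim holds because every line of (2) gives $x_i\ge1-B$.
2. If $d_i=2$, then $\tau_i\ne0$, since $\tau_i=0$ puts two spine edges and a link into $F$. The last two lines of (2) give $x_i\ge\chi_i$.
3. If $d_i=1$ and the edge is a link, then $\tau_i=2$ and $\omega_i\ge2$, so $x_i\ge2q\ge1+B$. If it is a spine edge, then $\omega_i=0$ and parity forces $\tau_i\ge4$, so $x_i\ge2h\ge B$.

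Suppose that $s$ links are traversed once and $t$ links more than once, and put $\ell=s+t$. If link $i$ is used, then $\chi_i=1$. Summing (3) therefore gives

$$|F|-|U|>\frac{\ell}{2B}. \tag{4}$$

In particular $\ell\ge1$, because a set of spine edges has at least as many endpoints as edges.

Suppose next that $r$ spine edges are unused and $r'$ are traversed more than once. Since $\lambda_i\ge2q$ for all $i$,

$$0>\sum_i x_i\ge 2h(r'-r)+2qs+4qt. \tag{5}$$

Thus $r'<r$. The walk is connected, so $r\le\ell+1$. It follows that $|U|<|F|=r+r'+\ell\le4\ell$. Now (4) yields $|F|>(1+\eta)|U|$. By sparsity $|U|>\delta m$, and hence $\ell>\delta m/4$.

Finally, (5) gives $2h(r-t)>2qs+6t\ge6\ell$, so $r-t>\ell/q$. The rings and the used spine edges form $r$ components, and the $t$ links reduce this number by at most $t$. Omitting unused ring edges cannot reduce it. At least $r-t>\delta m/(4q)$ components remain. □

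*Proof of Theorem 1.* For each permutation $\pi$ supplied by Lemma 1, choose a tour in $\mathcal T$ that is shorter than $f$ under $c_\pi$. Orient it and replace each of its edges by a shortest path in $G_\pi$. We obtain a closed walk with fewer than $3n$ steps. One occurrence of each city comes from the original tour; call that occurrence a *stop*.

Let $A\subseteq\mathbb Z_m$ index the links traversed exactly once, and let $s=|A|$. Removing these traversals cuts the walk into $s$ directed *pieces*. Each piece lies in one of the components of Lemma 2, and each component contains a stop. So the number $k_1$ of pieces containing stops is at least $\delta m/(4q)$.

We now find many permutations with the same pieces. Give the top of ring $i$ two *ports* $i^+$ and $i^-$, and regard link $i$ as joining $i^+$ to $\pi(i)^-$. Each piece is entered at a port and left at a port, and different pieces have different entry ports. A piece is described from its entry port by a word over nine letters. Six letters specify a step forward or backward along a ring, the spine or a link. One letter marks a stop. The other two end the word and give the sign of the exit port.

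The *code* of $\pi$ consists of $A$, the set of entry ports, and the concatenation of the words in a fixed order of the ports. The concatenation has at most $5n$ letters, so there are at most $8^m10^{5n}\le10^{6n}$ codes. No piece uses a link in $A$. Hence the code and the restriction of $\pi$ to $\mathbb Z_m\setminus A$ determine the pieces, with their stops and ports.

Put $K=2\cdot10^{6n}$. Some code belongs to at least $m!/K$ permutations. There are $m!/s!$ possible restrictions, so at least $s!/K$ permutations share both the code and the restriction. They arrange the same $s$ pieces in distinct cyclic orders, since the order determines the links in $A$.

Discard the pieces without stops. A cyclic order of the other $k_1$ pieces arises from at most $(s-1)!/(k_1-1)!\le s!/k_1!$ cyclic orders of all the pieces. Replace each remaining piece by its sequence of stops. We have partitioned the cities into $k_1$ directed paths, and at least $k_1!/K$ of their cyclic orders define tours in $\mathcal T$.

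It remains to eliminate paths with only one city. Let $k=\lfloor k_1/2\rfloor$. Cut each of these cyclic orders into $k$ consecutive groups of two paths, except for one group of three if $k_1$ is odd. There are at most $n\,k_1!/k!$ possible collections of ordered groups. One collection therefore occurs for at least $k!/(nK)$ cyclic orders. Concatenate the paths within each of its groups.

For large $n$ we have $k\ge\gamma n$, where $\gamma=\delta/(24q^2)$. Since $k!\ge(k/e)^k$, it follows that $k!/(nK)\ge(k/b)^k$ for a constant $b>1$ depending only on $q$. □

The first consequence needs no assumption about complexity, or about the way in which a neighbor is selected.

COROLLARY 1. *Let $0\le\varepsilon<1/2$, let $q$ and $\gamma$ be as in Theorem 1, and let $n$ be a sufficiently large multiple of $2q$. In an $\varepsilon$-approximate neighborhood structure, every tour on $n$ cities has at least $n^{\gamma n/2}$ neighbors. Moreover, some metric instance on $n$ cities has a tour that is not $\varepsilon$-approximate and cannot be improved by exchanging fewer than $\gamma n/6$ edges.*

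*Proof.* Distinct cyclic orders in a $(k,b)$-family give distinct tours, and $(k/b)^k\ge n^{\gamma n/2}$ for large $n$. At most $n^{3j}$ tours can be reached from $f$ by exchanging at most $j$ edges. For $j<\gamma n/6$ these tours therefore fail the hypothesis of Theorem 1. □

Size alone does not make the search difficult, as the neighborhoods with $\lfloor n/2\rfloor!$ tours show. The next section uses the *density* of the family among all rearrangements of its paths.

**3. The complexity of finding a best neighbor.** We identify a cyclic order of $[k]$ with a directed Hamiltonian circuit on $[k]$.

DEFINITION. A *tripartite formula* is a conjunction of at least two clauses whose variables are divided into three classes, each clause having exactly one literal from each class.

Satisfiability of tripartite formulas is NP-complete. Given a formula with three literals in each clause, make three copies of every variable, and use the $i$th copy in the $i$th position of each clause. Then add, for each original variable, the six clauses that exclude unequal values of its copies.

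THEOREM 2. *For each $b>1$ there are a constant $\kappa$ and a randomized algorithm, running in time polynomial in $k$, with the following property. For every sufficiently large $k$ and every set $\mathcal G$ of at least $(k/b)^k$ cyclic orders of $[k]$, there is an advice string of length at most $k^\kappa$. Given this string and a tripartite formula $\varphi$ with at most $k^{1/\kappa}$ clauses, the algorithm produces a digraph $\Gamma$ on $[k]$ such that*

(a) *if $\varphi$ is unsatisfiable, then $\Gamma$ has no Hamiltonian circuit;*

(b) *if $\varphi$ is satisfiable, then $\Gamma$ contains a member of $\mathcal G$ with probability at least $1/2$.*

The proof rests on three lemmas. Throughout, $k$ is large in terms of the constants. A *window* of a cyclic order is a sequence of seven consecutive elements. For a set $\mathcal R$ of cyclic orders, $W(\mathcal R)\subseteq[k]^7$ denotes the set of all their windows. The first lemma finds a subfamily in which prescribing a few windows rules out few others.

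LEMMA 3. *There is a set $\mathcal S\subseteq\mathcal G$ with $|\mathcal S|\ge(k/(2b^2))^k$ and the following property. Let $j\ge0$, and let $\mathcal R\subseteq\mathcal S$ have at least $k^{-8j}|\mathcal S|$ members. Call a window in $W(\mathcal S)$ rare for $\mathcal R$ if it occurs in fewer than $k^{-8}|\mathcal R|$ members of $\mathcal R$. Then at most $112(j+1)k^6\ln k$ windows are rare for $\mathcal R$.*

*Proof.* Choose a nonempty $\mathcal S\subseteq\mathcal G$ that maximizes $|\mathcal S|/|W(\mathcal S)|^{k/14}$. A cyclic order, written starting from 1, is determined by $\lfloor k/7\rfloor$ windows and the order of at most six remaining elements. Thus $|\mathcal S|\le720\,|W(\mathcal S)|^{k/7}$, and

$$\sqrt{720\,|\mathcal S|}\ \ge\ \frac{|\mathcal S|}{|W(\mathcal S)|^{k/14}}\ \ge\ \frac{|\mathcal G|}{k^{k/2}} .$$

This gives the bound on $|\mathcal S|$.

Let $\mathcal R'$ consist of the members of $\mathcal R$ that have no rare window. There are at most $k^7$ windows, so $|\mathcal R'|\ge(1-1/k)|\mathcal R|\ge k^{-8j-1}|\mathcal S|$. By the choice of $\mathcal S$,

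$$\frac{|W(\mathcal R')|}{|W(\mathcal S)|}\ge\left(\frac{|\mathcal R'|}{|\mathcal S|}\right)^{14/k}\ge1-\frac{14(8j+1)\ln k}{k}.$$

Every rare window lies in $W(\mathcal S)\setminus W(\mathcal R')$, and the lemma follows. □

Fix this $\mathcal S$. For $L\ge7$, call a sequence in $[k]^L$ *closed* if each of its $L$ cyclically consecutive 7-tuples belongs to $W(\mathcal S)$. A closed sequence of distinct elements with $L<k$ is a subtour that looks everywhere like part of a member of $\mathcal S$.

LEMMA 4. *There are constants $L_0$ and $\sigma>0$, depending only on $b$, such that for some multiple $L$ of 3 with $12\le L\le L_0$ there are at least $\sigma k^L$ closed sequences of length $L$.*

*Proof.* Define a 0–1 matrix $A$ indexed by $[k]^6$. For each $(v_1,\dots,v_7)\in W(\mathcal S)$ it has a 1 in row $(v_1,\dots,v_6)$ and column $(v_2,\dots,v_7)$. All other entries are 0. The number of closed sequences of length $L$ is $\operatorname{tr}A^L$.

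Let $\theta_1,\theta_2,\dots$ be the eigenvalues of $A/k$, with multiplicity. Two 6-tuples are joined by at most one walk of six steps, so $A^6$ is also a 0–1 matrix. Schur's inequality bounds the sum of the squared moduli of the eigenvalues of a matrix by that of its entries [9]. Applied to $A^6$, it gives

$$\sum_i|\theta_i|^{12}\le1. \tag{6}$$

As $A$ is nonnegative, $\rho=\max_i|\theta_i|$ is itself one of the $\theta_i$ [9]. Put $a=1/(2b^2)$. Each member of $\mathcal S$ gives a closed sequence of length $k$, so (6) implies

$$a^k\le k^{-k}\operatorname{tr}A^k\le\rho^{k-12}.$$

For $k\ge24$ we conclude that $\rho\ge\alpha$, where $\alpha=a^2$.

Call $\theta_i$ *large* if $|\theta_i|\ge\alpha/2$. By (6) there are at most $J=\lfloor(2/\alpha)^{12}\rfloor$ large eigenvalues, and the others satisfy $\sum|\theta_i|^L\le(\alpha/2)^{L-12}$ for $L\ge12$. Choose a multiple $L_1\ge12$ of 3 such that this last bound is at most $\alpha^L/2$ whenever $L\ge L_1$.

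By Dirichlet's theorem on simultaneous approximation there is an integer $p$, with $1\le p\le4^J$, such that $pL_1\arg(\theta_i)/(2\pi)$ is within $1/4$ of an integer for every large $\theta_i$. Take $L=pL_1$. The $L$th powers of the large eigenvalues have nonnegative real parts, and one of them is $\rho^L$. Hence

$$k^{-L}\operatorname{tr}A^L\ge\rho^L-\alpha^L/2\ge\alpha^L/2 .$$

We may take $L_0=4^JL_1$ and $\sigma=\alpha^{L_0}/2$. □

The third lemma is a standard form of dependent random choice for hypergraphs; see [6], [13]. We include its short proof.

LEMMA 5. *Fix $L$, $\sigma>0$ and $\beta>0$. Let $\mathcal C_L\subseteq[k]^L$ have at least $\sigma k^L$ members, where $k$ is sufficiently large. Then there are nonempty sets $\mathcal C_j\subseteq[k]^j$, $0\le j<L$, with the following property. For $1\le j\le L$ and any $a_1,\dots,a_{15}\in\mathcal C_{j-1}$, not necessarily distinct, at least $k^{1-\beta}$ elements $u$ satisfy $(a_i,u)\in\mathcal C_j$ for all $i$.*

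*Proof.* Proceed downward in $j$, and suppose that $|\mathcal C_j|\ge\sigma_jk^j$ for a constant $\sigma_j>0$. Choose $t=\lceil(15L+1)/\beta\rceil$ elements of $[k]$ independently and uniformly. Let $\mathcal C_{j-1}$ consist of the sequences $a$ such that $(a,u)\in\mathcal C_j$ for every chosen $u$.

By convexity the expected density of $\mathcal C_{j-1}$ is at least $\sigma_j^t$. Its density is therefore at least $\sigma_j^t/2$ with probability at least $\sigma_j^t/2$. The probability that it contains 15 sequences with fewer than $k^{1-\beta}$ common extensions is at most $k^{15L}k^{-\beta t}\le1/k$. For large $k$ some outcome has the first property and avoids the second. Continue with $\sigma_{j-1}=\sigma_j^t/2$. □

*Proof of Theorem 2.* Take $L$ from Lemma 4, and let $\mathcal C_L$ be the set of closed sequences of length $L$. Apply Lemma 5 with

$$\beta=\frac{1}{28\,(15L_0)^{L_0}} .$$

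The advice consists of $L$ and the sets $\mathcal C_0,\dots,\mathcal C_L$. We take $\kappa=4L_0$.

*The digraph of the formula.* Let $\varphi$ have $s$ clauses. Take $L/3$ copies of $\varphi$ on disjoint sets of variables. Give the variables of class $i$ in copy $\nu$ the *level* $3(\nu-1)+i$. A *selection* consists of one clause from each copy, and so has exactly one literal of each level $1,\dots,L$. Number the $M=s^{L/3}$ selections by $\mathbb Z_M$.

We build a digraph $D$ whose nodes lie in $L$ layers. Every arc goes from one layer to the next, with layer indices read modulo $L$. For each variable $x$ of level $j$ and each $\mu\in\mathbb Z_M$, create a *source* $y_{x,\mu}$ in layer $j$ and a *sink* $w_{x,\mu}$ in layer $j+1$. Begin with the *true arcs* $(y_{x,\mu},w_{x,\mu})$ and the *false arcs* $(y_{x,\mu+1},w_{x,\mu})$.

For each selection $\mu$, create *inner nodes* $z_{\mu,1},\dots,z_{\mu,L}$, with $z_{\mu,j}$ in layer $j$. For each $j$, let $x$ be the variable of level $j$ in this selection. Of the two arcs entering $w_{x,\mu}$, take the true arc if the literal is $x$, and the false arc if it is $\bar x$. If this arc is $(y,w_{x,\mu})$, replace it by the three arcs

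$$(y,z_{\mu,j+1}),\qquad(z_{\mu,j},z_{\mu,j+1}),\qquad(z_{\mu,j},w_{x,\mu}).$$

This completes $D$.

A *cover* is a set of arcs of $D$ with exactly one arc leaving each source and inner node, and exactly one entering each sink and inner node. Covers are the perfect matchings of the bipartite graph that joins tails to heads. That graph is a disjoint union of even cycles, one for each variable. Covers therefore correspond to truth assignments for the copies of $\varphi$. In this correspondence,

$$(z_{\mu,j},z_{\mu,j+1})\text{ is in the cover}\iff\text{the literal of level }j\text{ in selection }\mu\text{ is false.}\tag{7}$$

If $\varphi$ is unsatisfiable, every assignment falsifies a clause in each copy. Applying (7) to the selection of these clauses, we see that *every cover contains a circuit of length $L$*.

If $\varphi$ is satisfiable, satisfy every copy. In each selection, one of the three arcs (7) belonging to each copy is then absent, so at most four consecutive ones are present. This cover consists of *disjoint paths from sources to sinks, each with at most seven nodes*.

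*The embedding.* Call any path of $D$ from a source to a sink with at most seven nodes a *route*. A route with inner nodes is determined by them, and they form a run of one to five consecutive nodes of one selection. An inner node thus lies on $1+2+\dots+5=15$ routes. A source or sink lies on at least one route and at most 10.

The nodes of a route lie in different layers. Complete each route to a *transversal*, with one node in every layer, by adding new nodes used for that route only. There are at most $sLM$ sources, so the total number of nodes is at most $13L^2s^{L/3+1}$. This is at most $k^{1/4}$ when $s\le k^{1/\kappa}$ and $k$ is large.

We choose a random map $\psi$ from all these nodes to $[k]$, treating the layers in the order $1,\dots,L$. We maintain the condition that the images of the first $j$ nodes of each transversal form a member of $\mathcal C_j$. A node of layer $j$ belongs to at most 15 transversals. By Lemma 5, at least $k^{1-\beta}$ images preserve the condition for all of them. We choose one of these uniformly, using fresh randomness for each node. In the end every transversal is mapped to a closed sequence.

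If $\psi$ is not injective, let $\Gamma$ have no arcs. This happens with probability at most $k^{1/2}k^{\beta-1}\le k^{-1/4}$. Otherwise let $\Gamma$ consist of the images of the arcs of $D$, together with all arcs $(u,v)$, $u\ne v$, for which $u$ is not the image of a source or an inner node. The construction takes time polynomial in $k$.

*Proof of* (a). Consider a Hamiltonian circuit of $\Gamma$. Its arcs leaving the images of sources and inner nodes come from $D$, and they have distinct heads. There are as many sources as sinks, so these arcs form the image of a cover. If $\varphi$ is unsatisfiable they include a circuit of length $L<k$, which is impossible.

*Proof of* (b). Fix a cover consisting of disjoint routes $Q_1,\dots,Q_p$. Here $p\le k^{1/4}$. Let $S_i$ be the sequence of seven nodes of the transversal of $Q_i$ that starts at its source and follows the layers cyclically. The $S_i$ are pairwise disjoint, $S_i$ begins with $Q_i$, and $\psi(S_i)\in W(\mathcal S)$.

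Let $\mathcal R_i$ consist of the members of $\mathcal S$ that have all the windows $\psi(S_1),\dots,\psi(S_i)$, and let $\mathcal R_0=\mathcal S$. Say that *step $i$ fails* if $|\mathcal R_{i-1}|\ge k^{-8(i-1)}|\mathcal S|$ and $\psi(S_i)$ is rare for $\mathcal R_{i-1}$. If no step fails, then by induction $|\mathcal R_i|\ge k^{-8i}|\mathcal S|$ for all $i$, so $\mathcal R_p$ is nonempty. Its members contain the image of the cover. They therefore lie in $\Gamma$, provided $\psi$ is injective.

We bound the probability that step $i$ fails. Say that a node *influences* the nodes in higher-numbered layers that share a transversal with it. Let $X$ consist of $S_i$ and all nodes reached from it by chains of influence. Each node influences at most $15L$ others, and a chain has fewer than $L$ steps. Hence $|X|\le7(15L)^L$, and $\beta|X|\le1/4$.

No node outside $X$ is influenced by a node in $X$, so the images outside $X$ may be chosen first. Given those images, each assignment of images to $X$ has probability at most

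$$k^{-(1-\beta)|X|}\le k^{1/4-|X|}.$$

The set $\mathcal R_{i-1}$ is determined by the images outside $S_i$. By Lemma 3, at most $k^{|X|-7}\cdot112\,i\,k^6\ln k$ assignments to $X$ make step $i$ fail. Its probability of failure is thus at most $112\,i\,k^{-3/4}\ln k$.

Summing over $i\le p$, the probability that some step fails or that $\psi$ is not injective is at most $(112\ln k+1)k^{-1/4}$. This is less than $1/2$ for large $k$. □

We can now prove the main result.

THEOREM 3. *Unless $NP\subseteq P/\mathrm{poly}$, no searchable neighborhood structure for the symmetric TSP is $\varepsilon$-approximate on metric instances for any fixed $\varepsilon<1/2$.*

*Proof.* Suppose that $N$ is searchable and $\varepsilon$-approximate, with $0\le\varepsilon<1/2$. Take $q,b,\gamma$ from Theorem 1 and $\kappa$ from Theorem 2. To decide tripartite formulas of a given encoding length $s$, choose a sufficiently large multiple $n$ of $2q$, polynomially bounded in $s$, with $\gamma n\ge s^\kappa$. Fix a tour $f$ on $n$ cities.

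By Theorem 1, $N(f)$ contains a $(k,b)$-family with $k\ge s^\kappa$. Let $P_1,\dots,P_k$ be its paths and $\mathcal G$ its set of cyclic orders. Our advice consists of these paths and the string of Theorem 2. It has polynomial length and does not depend on the formula.

Given $\varphi$, construct $\Gamma$ as in Theorem 2, and define symmetric distances as follows.

1. The edges of the paths $P_u$ have length 2.
2. For each arc $(u,v)$ of $\Gamma$, the edge joining the last city of $P_u$ to the first city of $P_v$ has length 3.
3. All other edges have length 4.

These distances obey the triangle inequality. Only $n-k$ edges have length 2, so every tour has length at least $2n+k$. Equality holds exactly when the tour uses all the paths and joins them by edges of length 3. Each such edge joins a last city to a first city, and the two ends of each path are distinct. Tours of length $2n+k$ therefore correspond to Hamiltonian circuits of $\Gamma$.

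Find a shortest tour in $N(f)\cup\{f\}$, and accept if its length is $2n+k$. By Theorem 2(a), an unsatisfiable formula is never accepted. By Theorem 2(b), a satisfiable formula is accepted with probability at least $1/2$, since the members of $\mathcal G$ define tours in $N(f)$.

Finally we remove the randomness as in [1]. After $s+1$ independent repetitions, the probability of error on any one input is at most $2^{-s-1}$. Some choice of the random data is then correct for all inputs of length $s$, and we add it to the advice. An NP-complete problem thus belongs to $P/\mathrm{poly}$. □

COROLLARY 2. *Unless $NP\subseteq P/\mathrm{poly}$, there is a ratio that a deterministic polynomial-time algorithm guarantees for the metric TSP, but that is not guaranteed by the local optima of any searchable neighborhood structure.*

*Proof.* By [11] there are an absolute constant $\varepsilon_0>0$ and a deterministic polynomial-time algorithm with ratio $3/2-\varepsilon_0$. Apply Theorem 3 with $\varepsilon=1/2-\varepsilon_0$. □

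The proof uses the neighborhood of only one tour for each $n$. It therefore applies also to steepest descent from a prescribed starting tour that does not depend on the distances. Some independence from the distances is essential, since otherwise the output of [11] could be supplied as a neighbor or as the starting tour.

Two questions remain open here. First, we have not shown that a searchable neighborhood structure attains the ratio $3/2$. Second, Theorem 3 requires the search to return a *best* neighbor, whereas the procedure IMPROVE of [15] may return any shorter one. Theorem 1 and Corollary 1 apply to that weaker form of search as well, but we have not proved Theorem 3 for it.
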